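# Exact Parameterized Verification of Local Data-Aware BPMN with Universal Guards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-aware BPMN (DAB) processes operate on a read-only catalog and an unbounded read-write repository. Their guards are existential, and tests such as "no applicant satisfies this condition" are usually handled by over-approximation. We show that a large class of such tests can be verified exactly. We admit negated select-project-join queries, with arbitrary equi-joins and per-table filters, over both catalog and repository. We prove that safety for all catalog instances is decidable if the catalog is acyclic, insertion has multiset semantics, and every repeatable task is local and deletes no individual tuple from a relation that occurs under negation. Local bulk updates and bulk deletions are allowed on all relations. The proof rests on a new well-quasi-order for configurations of bounded treewidth. We then classify the universal sentences over repository relations with primitive attributes. Each one either can be tested within our class or makes safety undecidable when added to it, and it is decidable which case holds.

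## 1 Introduction

The correctness of a business process depends on its data as much as on its control flow, and the data are seldom known at design time. Work on artifact systems therefore asks for correctness over every instance of a read-only database [2,3,4]. Calvanese, Ghilardi, Gianola, Montali and Rivkin brought this approach to BPMN with the DAB model [1]. A DAB reads a *catalog* with keys and foreign keys, and updates case variables and an unbounded *repository*. Its safety is decidable when the catalog is acyclic, insertion has multiset semantics, and the process follows a *locality principle* that prevents data from different repository tuples from being joined or compared.

The main limitation identified in [1] is the lack of universal guards. A hiring process should be able to reopen a call if no applicant is eligible, or to appoint a reviewer only if no applicant is her coauthor. The standard remedy is monotonic abstraction, which in effect lets the system lose the tuples that violate a guard [5]. Relational action bases apply it to data-aware processes [6]. Their procedure may report spurious counterexamples, although it does not do so when a universal invariant proves safety.

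Exact results in neighboring models limit negation in other ways. Input-bounded systems keep quantified variables out of state atoms [7]. Monotonic business processes negate only relations that they never update [8]. Well-structured graph transformation systems support some negative conditions, but rely on lossy rules or on a bound on the length of paths [9,10]. The repository of a local DAB is not lossy, and it can contain arbitrarily long paths.

This brings us to our question: *which universal guards can be added to local DABs while keeping parameterized safety decidable, with no approximation?*

Our *first contribution* is that every negated select-project-join query with per-table filters can be added, provided that no repeatable task deletes individual tuples from the relations it mentions (Theorem 2). As in [1], the catalog is acyclic and insertion has multiset semantics. The queries may join any number of catalog and repository tuples, so the ban on joins is unnecessary under negation. Locality is needed only for repeatable tasks, and properties may contain arbitrary joins.

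Our *second contribution* is the method. We translate these DABs into *ledger systems*, whose configurations have bounded treewidth. Such structures are not well-quasi-ordered by embeddings, so the usual termination argument fails. We prove that they are well-quasi-ordered by a relation that compares selectable tuples in one direction and forbidden patterns in the other. This makes exact backward reachability terminate (Theorem 1).

Our *third contribution* delimits the result. For universal sentences over repository relations with primitive attributes, a decidable preservation property separates the guards that keep safety decidable from those that do not (Theorem 3). Lifting the restriction on deletions, mixing data from different tuples, or allowing recursion under negation also leads to undecidability (Theorem 4).

Several ingredients have known antecedents. We use the backward scheme for well-structured systems [11,12], restricted to an invariant class as in [10]. Unfolding a run into a tree-like one is familiar from Datalog containment [13]. Our catalog profiles follow the use of bounded positive types in the construction of universal structures [14]. Finding scattered elements after removing a few vertices is the central step of [15,16], and our separation lemma is a standard property of weak coloring orders [17]. The closest combinatorial result we know is that distance formulas have bounded semi-ladder index on sparse graphs [18]. To our knowledge, the well-quasi-order and the decidability results are new.

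Complete proofs are in the appendices.

## 2 Data-aware BPMN with Universal Guards

We recall the model of [1] and extend its guards.

### 2.1 The Data Schema

Values are typed, and every type has a constant $\mathtt{undef}$. *Primitive* types may be finite or infinite, while *id* types are infinite. A data schema consists of catalog relations, repository relations and case variables $\vec{\mathbf x}$.

Each id type is the type of the key of exactly one catalog relation, and that key is the first attribute. All other attributes of id type are foreign keys. The catalog is *acyclic* if its foreign keys form no cycle.

For a given process and property, let $\Gamma$ be the finite set consisting of their constants, the constants $\mathtt{undef}$, and all values of finite types. A *catalog instance* is a finite set of catalog facts with distinct keys, none of them $\mathtt{undef}$, such that every identifier other than $\mathtt{undef}$ in a fact or in $\Gamma$ is a key. Variables range over *admissible* values: primitive values, keys of the instance, and $\mathtt{undef}$.

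A *navigation term* $x.f_1.\cdots.f_k$, with $k\ge0$, follows catalog attributes from a variable or constant. It evaluates to $\mathtt{undef}$ once it meets $\mathtt{undef}$.

**Querying the data.** A *condition* is a Boolean combination of equalities between variables and constants.

**Definition 1.** A *pattern* of size $m$ is a formula
$$\exists\vec y\ \bigwedge_{i=1}^m (A_i\wedge\varphi_i),$$
where each $A_i$ is a catalog or repository atom, and $\varphi_i$ is a condition on constants and the variables of $A_i$.

Atoms may share variables, so equi-joins are unrestricted. A disequality between two variables must be attached to an atom that contains both.

**Definition 2.** A formula is *plain* if it is a conjunction of conditions and possibly negated catalog atoms. A *guard* is a conjunction of a plain formula, repository atoms and negated patterns.

A negated pattern corresponds to an SQL `NOT EXISTS` subquery, which may be correlated with the outer query. Negated repository atoms are a special case. Disjunction is expressed by alternative transitions.

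### 2.2 Tasks, Processes and Execution Semantics

A task chooses values for the free variables of its guard, other than the case variables, so that the guard holds. It then applies one of three effects.

- **Insert&Set** optionally inserts a tuple and assigns some case variables. Repository relations are multisets.
- **Delete&Set** removes one occurrence of a tuple, which must be present, and assigns some case variables.
- **Conditional update** rewrites every tuple of a relation by a nested if-then-else. Its filters are Boolean combinations of equalities between navigation terms. Each branch either gives the new tuple or discards the old one.

Written values are constants, variables of the task, or, in a conditional update, entries of the old tuple. The discarding branch is a convenience: in the syntax of [1] it amounts to setting a flag that all guards check.

The blocks of a BPMN diagram have finitely many joint lifecycle states. We use nothing else about the diagram.

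**Definition 3.** A *DAB* is a data schema together with a finite control graph that has an initial state and whose transitions carry a guard and an effect. A transition is *recurrent* if it lies on a cycle of this graph.

A run fixes a catalog instance, and starts with an empty repository and undefined case variables. Transitions are atomic. A nonatomic task is written as two transitions, and our restrictions apply to those.

**Example 1.** The hiring process of [1] inserts tuples into $\mathit{Application}(\mathit{job},\mathit{user},\mathit{score},\mathit{eligible})$ in a loop. A conditional update then marks the applications with a score above 80 as eligible. Finally, a winner is selected and her tuple is deleted. We add three guards.

1. User $u$ may apply only if $\neg\exists j,s,e\ \mathit{Application}(j,u,s,e)$.
2. Employee $r$ may become a reviewer only if
$$\neg\exists j,u,s,e,c\ \big(\mathit{Application}(j,u,s,e)\wedge \mathit{Coauthor}(c,u,r)\big),$$
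where $\mathit{Coauthor}$ is a many-to-many catalog relation.
3. After marking, the call is reopened if $\neg\exists j,u,s\ \mathit{Application}(j,u,s,\mathtt{true})$.

Suppose a case variable records that some score above 80 was inserted. The call cannot be reopened while this variable is set. Monotonic abstraction reports that it can, because it may lose the eligible application.

## 3 Parameterized Verification of Safety Properties

We first introduce the systems on which backward reachability is run, and then relate DABs to them.

### 3.1 Ledger Systems and Safety Checking

A ledger system stores two kinds of tuples over an infinite set of values. *Rows* can be selected and consumed, one at a time. *Facts* are visible only to negative tests.

**Definition 4.** A *ledger system* has finitely many row symbols and fact symbols, and a finite control graph labeled by instructions. A *configuration* $C$ consists of a control state, a finite multiset $W_C$ of rows and a finite set $L_C$ of facts. Initially there is one nullary row $\mathit{Start}$ and no fact. There are three kinds of instructions.

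- **Derive** $\alpha(\vec x)\to \mathbf{new}\ \vec y.\ B_1,\dots,B_k$. Here $\vec x\vec y$ are distinct variables, and the $B_i$ are row or fact atoms over them. The instruction removes one row with symbol $\alpha$ and binds $\vec x$ to its entries. It binds $\vec y$ to distinct values absent from the configuration, and adds the $B_i$.
- **Test** $\neg Q$. Here $Q$ is a Boolean conjunctive query over fact symbols. The instruction is executable if $Q$ is false in $L_C$.
- **Map.** For each symbol $\alpha$, either all its tuples are discarded, or each $\alpha(x_1,\dots,x_k)$ is replaced by $\alpha'(x_{i_1},\dots,x_{i_l})$. The symbol $\alpha'$ is of the same kind as $\alpha$, and $\alpha',i_1,\dots,i_l$ depend only on $\alpha$.

By renaming, we may assume that new values have never occurred earlier in the run.

**Theorem 1.** *Control-state reachability is decidable for ledger systems.*

Let $q\ge1$ bound the number of atoms in a test. The proof uses the following order.

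**Definition 5.** We write $C\preceq D$ if $C$ and $D$ have the same control state, and there are a submultiset $W'\subseteq W_D$ and a function $h$ on the values of $W'$ such that:

1. $h(W')=W_C$ as multisets;
2. every $F\subseteq L_D$ with $|F|\le q$ has a homomorphism into $L_C$ that agrees with $h$ wherever both are defined.

Intuitively, $D$ has a counterpart for every row of $C$, and anything that blocks these counterparts also blocks the originals. Appendix A shows that $\preceq$ is a simulation, and that it is a well-quasi-order on configurations of bounded treewidth.

The decision procedure computes exact first-order preimages of the target. It performs its fixpoint check over structures of bounded treewidth, where first-order validity is decidable.

### 3.2 Verification Problems for DABs

A *property* is a finite set of pairs, each consisting of a control state and a guard. A DAB is *unsafe* if, for some catalog instance, a run reaches one of these states while the corresponding guard has an answer. A repository relation is *monitored* if it occurs in a negated pattern of the process or of the property.

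**Definition 6.** A transition is *local* if it has one of the following forms. Here $\chi$ and $\xi$ are plain. The formula $\nu$ is any conjunction of negated patterns, and it may mention all variables of the transition.

- **Case step.** The guard is $\chi(\vec{\mathbf x},\vec z)\wedge\nu$, and the effect is an Insert&Set.
- **Row step.** The guard is $\chi(\vec{\mathbf x},\vec z)\wedge R(\vec y)\wedge\xi(\vec y,\vec z\,')\wedge\nu$, where the variables $\vec{\mathbf x},\vec z,\vec y,\vec z\,'$ are distinct. The effect may delete $\vec y$ from $R$. It assigns *all* case variables, using only $\vec y$, $\vec z\,'$ and constants.
- **Bulk step.** The guard is as in a case step. The effect is a conditional update that mentions only constants and the tuple being updated.

Without $\nu$, this is the locality principle behind Theorem 3 of [1]. We make explicit that the effect of a row step cannot use the variables of $\chi$, as that principle requires.

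**Translating DABs into ledger systems.** Every repository tuple becomes a row, and every monitored tuple also becomes a fact. Two differences remain.

First, a DAB may input a value that it has seen before. We show that replacing such accidental repetitions by new values never disables a local transition.

Second, the catalog is fixed in advance, while a ledger system can only generate it gradually. A catalog fact generated late could invalidate an earlier universal test. To prevent this, each stored tuple carries a finite *profile*, which lists the small catalog patterns it satisfies. Witnesses for the profile are generated together with the tuple, and later additions must respect it. Appendix B gives the construction.

### 3.3 Verification Results

Our main result is the following.

**Theorem 2.** *Safety is decidable for DABs with an acyclic catalog and multiset insertion in which*

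1. *every recurrent transition is local, and*
2. *no recurrent transition applies Delete&Set to a monitored relation.*

Monitored relations may be read, extended, and updated or emptied by bulk steps any number of times. Other relations may also be consumed tuple by tuple, as work queues are. Neither the repository nor the catalog is bounded in size.

Properties need not be separated in the sense of [1]. For instance, the violation of a dependency $\forall\vec x\,(\mathit{body}\to\exists\vec y\ \mathit{head})$ is a guard. Hence one can decide whether such a process maintains a tuple-generating dependency, as long as condition 2 also holds for the relations in its head.

**Example 2.** The process of Example 1 satisfies both conditions. Its loops consist of case steps and a bulk step. The only deletion from $\mathit{Application}$ selects the winner, and it is not recurrent.

We next ask whether other universal guards could be allowed. A *universal sentence* is a formula $\gamma=\neg Q$, where $Q$ is a disjunction of existentially closed conjunctions of relational literals and conditions. Every variable must occur in a positive atom of its conjunction. Let $\Gamma_\gamma$ consist of the constants of $\gamma$, the constants $\mathtt{undef}$, and the values of finite types.

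**Definition 7.** A *merge* of a set of facts replaces a value $v$ everywhere by a value $u$ of the same type, where $u,v\notin\Gamma_\gamma$ and no fact contains both. The sentence $\gamma$ is *stable* if, whenever it holds after a merge, it also held before.

**Theorem 3.** *Let $\gamma$ be a universal sentence over repository relations with primitive attributes. Extend the class of Theorem 2 with effect-free transitions guarded by $\gamma$, and count the relations of $\gamma$ as monitored. Safety is decidable for the extended class if and only if $\gamma$ is stable. Moreover, stability is decidable.*

The disjointness test $\forall x\,\neg(R(x)\wedge S(x))$ is stable. Over infinite types, the inclusion test $\forall x\,(R(x)\to S(x))$ and the test for a functional dependency are not. These two can be verified as properties under Theorem 2, but cannot be offered as guards inside loops. A key can still be enforced at insertion time, as in Example 1.

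The remaining restrictions cannot simply be dropped either.

**Theorem 4.** *Safety becomes undecidable, even with an empty catalog, under each of the following relaxations of Theorem 2.*

1. *Recurrent transitions may apply Delete&Set to monitored relations.*
2. *Recurrent row steps may leave some case variables unchanged. This holds even if conditions compare variables only with constants and no tuple is ever deleted or updated.*
3. *Patterns may use the transitive closure of a binary repository relation.*

## 4 Conclusion and Discussion

We have shown that local DABs over acyclic catalogs can be verified exactly in the presence of negated join queries, if the queried relations are not consumed tuple by tuple in a loop. Locality is still needed to control how data flow into new tuples, but negated queries may join tuples freely. For universal sentences over repository relations with primitive attributes, stability is the exact boundary.

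For modeling, the result suggests keeping work queues separate from the records that universal guards inspect.

On the foundational side, the exact complexity remains open. The problem is Ackermann-hard, because unary relations with insertion, deletion and bulk discarding simulate reset Petri nets [20]. We have not treated set insertion, arithmetic or liveness. We also do not know whether stability suffices for guards with quantifier alternation.

On the experimental side, our procedure has not been implemented. Its fixpoint check differs from the one in MCMT and uses a general decision procedure for bounded treewidth. Replacing that check by SMT queries is the natural next step.

## A Proof of Theorem 1

The relation $\preceq$ is reflexive. It is transitive by composing the witnessing maps, since the image of at most $q$ facts has at most $q$ facts.

**Lemma 1.** *If $C\preceq D$ and a transition leads from $C$ to $C'$, then it leads from $D$ to some $D'$ with $C'\preceq D'$.*

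*Proof.* Let $W'$ and $h$ witness $C\preceq D$.

For a test $\neg Q$, a match of $Q$ in $L_D$ uses at most $q$ facts. It would therefore give a match in $L_C$.

For a derive instruction that consumes $t$ in $C$, consume a row $t'\in W'$ with $h(t')=t$. Extend $h$ by sending the new values of $D'$ to the corresponding new values of $C'$. In $W'$, replace $t'$ by the new rows. Condition 1 of Definition 5 then holds. Given $F\subseteq L_{D'}$ with $|F|\le q$, take the homomorphism provided for $F\cap L_D$. Its union with the extended $h$ is a function, and this function sends the new facts of $D'$ to those of $C'$.

A map instruction only selects positions, so it commutes with every function on values. Apply it to $W'$. Any set of at most $q$ facts of $D'$ is the image of at most $q$ facts of $D$, and the homomorphism for the latter works for the former. ∎

We represent a configuration as a finite relational structure. Each row has its own identifier, which is an extra first argument of its symbol. Control states are nullary predicates, and isolated elements are allowed. Being such a representation is first-order expressible. The *treewidth* of a configuration is that of the graph joining elements that occur in a common tuple.

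**Lemma 2.** *In a graph of treewidth at most $w$, one can assign to each vertex $v$ a set $A(v)\ni v$ of at most $(w+1)^q$ vertices, so that every path from $u$ to $v$ with at most $q$ edges contains a vertex of $A(u)\cap A(v)$.*

*Proof.* By the elimination-order characterization of treewidth, we can add edges and order the vertices so that the earlier neighbors of each vertex form a clique of size at most $w$. Let $A(v)$ contain the vertices reachable from $v$ by a decreasing path with at most $q$ edges in the enlarged graph.

Given a path from $u$ to $v$, repeatedly remove an inner vertex that is later than both its neighbors on the path. These neighbors are adjacent, so a path remains. The final path first decreases and then increases, and either part may be empty. Its least vertex belongs to $A(u)\cap A(v)$. ∎

The *$q$-type* of a tuple of values in a configuration consists of its length, the equalities between its entries, and the conjunctive queries with at most $q$ fact atoms that it satisfies. There are finitely many $q$-types of each length.

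Suppose $\vec a$ in $D$ and $\vec b$ in $C$ have the same $q$-type. Then any set of at most $q$ facts of $D$ has a homomorphism into $L_C$ that agrees with $\vec a\mapsto\vec b$. This follows by reading those facts as a query about $\vec a$.

**Lemma 3.** *Every infinite sequence $C_1,C_2,\dots$ of configurations of treewidth at most $w$ has $i<j$ with $C_i\preceq C_j$.*

*Proof.* We repeatedly pass to infinite subsequences, starting with one in which the control state is constant. Apply Lemma 2 to the graph on the values of each $C_n$. For each row $t$, fix a tuple $t^*$ that lists the entries of $t$ and then the elements of $A(v)$ for all entries $v$ of $t$. These tuples have length at most some $\ell$ independent of $n$.

*Step 1: classifying the rows.* We maintain tuples $\vec s_n$ of values of $C_n$, all of the same length. We also maintain a partition of the rows of all the $C_n$ into finitely many classes. Each class has a row symbol, a $q$-type, and a set of *pins* $(i,j)$. Every row $t$ of $C_n$ in the class has that symbol, $t^*$ has that type, and
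$$t^*_i=(\vec s_n)_j\quad\text{for every pin }(i,j).$$

A position $i$ without a pin is *loose*. Let $P(t)$ be the set of entries of $t^*$ at the loose positions of its class. Call a family of rows *disjoint* if their sets $P(t)$ are pairwise disjoint. A class is *wide* if the largest size of a disjoint family of its rows in $C_n$ tends to infinity with $n$.

Initially the $\vec s_n$ are empty, there are no pins, and rows are classified by symbol and type.

Suppose some class has a loose position and is not wide. Pass to a subsequence on which its disjoint families have bounded size. In each $C_n$, take a maximal disjoint family in the class, and let $X_n$ be the union of its sets $P(t)$. By maximality, $X_n$ meets $P(t)$ for every row $t$ of the class in $C_n$.

Pass to a subsequence on which $|X_n|$ is constant, and append $X_n$ to $\vec s_n$. Each row of the class now satisfies a further pin $(i,j)$ with $i$ loose. Choose one such pin for each row, and split the class accordingly. Leave all other classes and their pins unchanged.

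This operation replaces one class by finitely many classes with fewer loose positions. By König's lemma it can be repeated only finitely often. Wide classes remain wide throughout.

At the end, every class that is not wide has no loose position, so all families of its rows are disjoint. After passing to further subsequences, we may assume that:

- each class is wide, or has no loose position and the same number of rows in every $C_n$;
- all the $\vec s_n$ have the same $q$-type.

*Step 2: choosing counterparts.* Let $C$ be the first remaining configuration and $D$ a sufficiently late one. Write $\vec s_C,\vec s_D$ for their distinguished tuples. Let $S$ be the set of entries of $\vec s_D$, and put $A(S)=\bigcup_{s\in S}A(s)$. The size of $A(S)$ is bounded independently of $D$.

Choose for each row $t$ of $C$ a different row $t'$ of $D$ in the same class, so that
$$\text{the sets }P(t')\text{ are pairwise disjoint and avoid }A(S).\tag{1}$$
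For a class of constant size, take any bijection. For a wide class, choose greedily from a large disjoint family. At most $|A(S)|+\ell|W_C|$ values must be avoided, and each excludes at most one member of the family. At most $|W_C|$ members have already been used. So the choice is possible when $D$ is late enough.

The correspondences $\vec s_D\mapsto\vec s_C$ and $t'^*\mapsto t^*$ are functions, because the types agree. They are also compatible with each other. By (1), an entry of $t'^*$ that lies in $S$ is at a pinned position, where both correspondences give the same value. An entry outside $S$ lies in $P(t')$, and so occurs in no other chosen starred tuple.

Let $h$ be the union of these functions, and let $W'$ consist of the chosen rows. Then $h(W')=W_C$.

*Step 3: mapping the facts.* Let $F\subseteq L_D$ with $|F|\le q$. Link two facts of $F$ if they share a value outside $S$, and call the connected components *pieces*. Call a value *relevant* if it lies in $S$ or in a chosen row. Different pieces share only values of $S$. It therefore suffices to map each piece into $L_C$ in agreement with $h$ on its relevant values.

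If all relevant values of a piece lie in $S$, use the equality of the types of $\vec s_D$ and $\vec s_C$.

Otherwise the piece contains an entry $u\notin S$ of a chosen row $t'$. We claim that every relevant value $v$ of the piece occurs in $t'^*$. There is a path from $u$ to $v$ with at most $q$ edges, all of whose vertices except possibly $v$ are outside $S$. By Lemma 2 it contains some $z\in A(u)\cap A(v)$. In particular, $z$ occurs in $t'^*$.

- Suppose $v\in S$. If $z\ne v$, then $z\notin S$, so $z\in P(t')\cap A(S)$, contrary to (1). Hence $v=z$ occurs in $t'^*$.
- Suppose $v\notin S$ is an entry of a chosen row $t''$. Then $z\notin S$, so $z\in P(t')\cap P(t'')$. By (1), $t''=t'$.

This proves the claim. The equality of the types of $t'^*$ and $t^*$ now provides the homomorphism for the piece. Thus $C\preceq D$. ∎

*Proof of Theorem 1.* Let $w$ bound the number of variables in a derive instruction. Let $\mathcal K$ be the class of configurations of treewidth at most $w$. It contains the initial configuration.

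The class $\mathcal K$ is closed under transitions. Tests and maps add no edges. For a derive instruction, the entries of the consumed row form a clique, so they lie in one bag of a tree decomposition. Attach to it a bag containing these entries and the new values. For each new row, attach to that bag a copy of it enlarged by the row's identifier.

From a first-order sentence $\varphi$ we can compute a sentence $\mathit{Pre}(\varphi)$ stating that some successor satisfies $\varphi$. Take the disjunction over transitions, requiring the source state and evaluating the state predicates of $\varphi$ at the target state. The instructions are treated as follows.

- For a test, conjoin $\neg Q$.
- For a map, replace each atom by its existential definition in terms of the old relations.
- For a derive instruction, existentially quantify the consumed row and its entries. The successor has a fixed number of new elements. Split each quantifier of $\varphi$ into a quantifier over old elements and one case for each new element. Every atom then has a quantifier-free definition.

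Let $B_0$ describe the target state, and put $B_{n+1}=B_n\vee\mathit{Pre}(B_n)$. Answer "reachable" if the initial configuration satisfies $B_n$. Otherwise, answer "unreachable" if $B_{n+1}\to B_n$ is valid on $\mathcal K$. If neither holds, increase $n$.

The validity check is effective by Courcelle's theorem [19]: given $w$ and a first-order relational sentence, it is decidable whether the sentence has a finite model of treewidth at most $w$. Both answers are correct, since $\mathcal K$ is closed under transitions.

If the procedure did not stop, there would be for every $n\ge1$ a configuration $C_n\in\mathcal K$ whose shortest run to the target has length exactly $n$. Lemma 3 gives $i<j$ with $C_i\preceq C_j$. By Lemma 1, $C_j$ reaches the target in $i$ steps, a contradiction. ∎

## B Proof of Theorem 2

### B.1 Removing Non-local Transitions

Turn the property into transitions leading to a new sink state. These transitions are not recurrent, and unsafety becomes reachability of the sink.

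**Lemma 4.** *The problem reduces to finitely many instances in which all transitions are local and none applies Delete&Set to a monitored relation.*

*Proof.* A run uses each non-recurrent transition at most once. The bindings of these transitions, including the current values of the case variables, therefore involve at most a computable number $m$ of values outside $\Gamma$.

Runs and catalogs can be renamed by type-preserving permutations that fix $\Gamma$. We may thus take these values to be new constants. Up to renaming, there are finitely many sets of at most $m$ new constants. Treat each set separately, adding it to $\Gamma$.

Replace each non-recurrent transition by all its ground instances over $\Gamma$. Implement each instance by a chain through new control states:

1. A case step checks the values of the case variables, the plain formula and the negated patterns.
2. For each positive repository atom, a row step checks its presence and restores the case variables to their known constant values.
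3. A last step applies the effect. It is local, since all variables of the transition have been replaced by constants.

Every run of a resulting DAB to the sink gives a run of the original one. Conversely, every run of the original to the sink is reproduced, up to renaming, for some choice of constants.

Let $d_1,\dots,d_k$ now be the transitions that delete from monitored relations. Each fires at most once. Give every monitored relation a tag attribute with values $0,\dots,k$. An insertion writes either $0$ or a positive tag that has not been used before, as recorded in the control state. Guards ignore tags, and conditional updates preserve them.

Modify $d_j$ so that it requires tag $j$ and does not delete. Follow it immediately by a bulk step that discards tuples with tag $j$. At most one tuple has this tag, so this is a deletion of one occurrence. Conversely, any run is reproduced by giving tag $j$ to the occurrence that $d_j$ will delete. ∎

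We assume this normal form from now on. We also split each bulk step into a case step that checks its guard and an unguarded conditional update. In this appendix, $q\ge1$ bounds the sizes of the patterns.

### B.2 Profiles and Lazy Runs

A type-preserving function $g$ on values is *faithful* from a set of facts $F$ to a set of facts $G$ if:

- it fixes $\Gamma$ and sends each fact of $F$ to a fact of $G$;
- for each fact of $F$, it is injective on the entries of that fact together with $\Gamma$.

Faithful functions preserve patterns, since they preserve each atom and the condition attached to it.

For an admissible tuple $\vec a$ in a catalog instance $I$, let $\vec a^+$ list, in a fixed order, the values of all navigation terms that start from an entry of $\vec a$ or from $\Gamma$. By acyclicity this list is finite, and its length depends only on the types of $\vec a$.

The *profile* $\mathrm{pr}_I(\vec a)$ consists of these types, the equalities between entries of $\vec a^+$, and the patterns satisfied by $\vec a^+$ that have size at most $q$, use only catalog atoms, and have constants in $\Gamma$. For given types, there are finitely many such patterns up to renaming variables and equivalence of conditions.

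**Lemma 5.**

1. *The profile of $\vec a$ determines the truth of plain formulas and update filters on $\vec a$. If $\vec b$ selects fixed positions of $\vec a^+$, then so does $\vec b^+$, and the profile of $\vec a$ determines that of $\vec b$.*
2. *If $\mathrm{pr}_I(\vec a)=\mathrm{pr}_J(\vec b)$, then any set of at most $q$ facts of $I$ maps faithfully to $J$, in agreement with $\vec a^+\mapsto\vec b^+$.*
3. *There is a bound $N$, computable from the types of $\vec a$, such that $I$ contains an instance with at most $N$ facts in which $\vec a$ is admissible and has the same list $\vec a^+$ and the same profile.*

*Proof.* (1) A catalog atom holds exactly when its key is defined and its other arguments equal the corresponding attributes of the key. Navigation terms compose, and patterns are closed under substitution of variables.

(2) Describe the given facts by a pattern. Use one variable for each value, and leave it free if the value occurs in $\vec a^+$. Attach to each atom all equalities and disequalities that hold among its entries and $\Gamma$. A match of this pattern for $\vec b^+$ is the required function.

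(3) Keep the facts whose keys occur in $\vec a^+$, and one match for each pattern in the profile. Close this set under foreign keys. Acyclicity gives a computable bound on its size. Patterns false in $I$ remain false in this subset. ∎

Fix $N$ large enough for all tuples of variables occurring in a transition, including the case variables. We now let the catalog grow during a run. A value is *old* if it lies in $\Gamma$ or has already appeared in the catalog or in a binding. Otherwise it is *new*.

Let $I$ be the current catalog and $\vec a$ a tuple of old values. An *extension at $\vec a$* consists of an instance $K$ with at most $N$ facts and a tuple $\vec b$ such that:

- $\vec a\vec b$ is admissible in $K$;
- $\vec a^+$ is the same in $K$ and $I$, and $\mathrm{pr}_K(\vec a)=\mathrm{pr}_I(\vec a)$;
- every old value in $K$ or $\vec b$ occurs in $\vec a^+$.

Applying the extension replaces $I$ by $I\cup K$.

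**Lemma 6.** *The set $I\cup K$ is a catalog instance. For any repository and parameters consisting of old values, a pattern of size at most $q$ with constants in $\Gamma$ has the same truth value over $I$ and over $I\cup K$. Profiles of old tuples are unchanged, and $\mathrm{pr}_{I\cup K}(\vec a\vec b)=\mathrm{pr}_K(\vec a\vec b)$.*

*Proof.* A key of both $I$ and $K$ occurs in $\vec a^+$. This list also contains its attributes, so the two facts with that key coincide. Hence the union is an instance, and navigation within either part is unchanged.

Consider a match of a pattern over $I\cup K$. By Lemma 5(2), the facts it uses from $K\setminus I$ map faithfully to $I$ by a function that fixes $\vec a^+$. These facts contain no other old values, so we can extend the function by the identity on all old values. This gives a match over $I$ with the same repository and parameters. The converse implication follows from $I\subseteq I\cup K$. In particular, old profiles are unchanged.

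For the last claim, exchange the roles of $I$ and $K$. The facts used from $I\setminus K$ map faithfully to $K$ while fixing $\vec a^+$. This function extends by the identity on the values of $K$ and $\vec b$. ∎

A *lazy run* starts with any instance of at most $N$ facts. Before a case step, it applies an extension at the tuple of case variables, whose tuple $\vec b$ binds $\vec z$. Before a row step it does the same, and then applies an extension at the selected repository tuple to bind $\vec z\,'$. Guards and effects are evaluated over the resulting catalog.

**Lemma 7.** *A control state is reachable for some catalog instance if and only if it is reachable by a lazy run.*

*Proof.* Take a lazy run. By Lemma 6, later extensions change neither the truth of a guard on the snapshot where it was used nor the outcome of an update. So the lazy run is an ordinary run over its final catalog.

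Conversely, take a run over an instance $J$. We construct a lazy run with the same transitions, together with a function $h$ on its old values. Writing $I$ for its current catalog, we maintain three invariants.

- (a) The function $h$ is faithful from $I$ to $J$.
- (b) It sends the case tuple and the repository, counted with multiplicities, to those of the given run.
- (c) If $\vec a$ is the case tuple or a repository tuple, then $\mathrm{pr}_I(\vec a)=\mathrm{pr}_J(h\vec a)$.

By (a), $h(\vec a^+)=(h\vec a)^+$. By (c), $h$ is injective on the entries of $\vec a^+$, which include $\Gamma$. So $h$ is also faithful on the repository.

Initially, apply Lemma 5(3) in $J$ to the undefined case tuple, and let $h$ be the identity.

Suppose the next step needs an extension at $\vec a$, and the given run binds the corresponding variables to $\vec c$. By Lemma 5(3), choose $K_0\subseteq J$ with at most $N$ facts that preserves the profile of $(h\vec a,\vec c)$. Rename $K_0$ and $\vec c$ injectively, sending $(h\vec a)^+$ back to $\vec a^+$ and all other values to new ones. This is possible because values outside $\Gamma$ have infinite types.

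The result $(K,\vec b)$ is an extension at $\vec a$, by (c) and Lemma 5(1). Extend $h$ by the inverse renaming. Invariant (a) is preserved, and Lemma 6 gives
$$\mathrm{pr}_{I\cup K}(\vec a\vec b)=\mathrm{pr}_J(h\vec a,\vec c).\tag{2}$$
In a row step we do this twice. The second extension preserves (2) for the first, again by Lemma 6.

The plain parts of the guard hold by (2). A match of one of its negated patterns would be carried by $h$ to a match in the given run, so there is none. Hence the step is executable.

Every tuple that the step writes selects entries from a single list $(\vec a\vec b)^+$. This is where locality is used. Thus (2) and Lemma 5(1) preserve (c), and (b) is immediate.

In a conditional update, corresponding tuples take the same branch by (c). Each new tuple selects entries from the list of the tuple it replaces. So the invariants are preserved there too. ∎

### B.3 The Ledger System

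The *shape* of a catalog fact records the equalities among its entries and $\Gamma$. We encode a snapshot of a lazy run as follows, where $p$ is always the profile of the tuple concerned.

- The case tuple $\vec a$ is a row $\mathit{Case}_p(\vec a^+)$.
- Each occurrence of a tuple $\vec a$ in a repository relation $R$ is a row $R_p(\vec a^+)$. If $R$ is monitored, there is also a fact $\widehat R_p(\vec a^+)$.
- Each catalog fact $T(\vec c)$ of shape $s$ is a fact $T_s(\vec c)$.

Up to renaming values outside $\Gamma$, there are finitely many initial instances and finitely many triples $(K,\vec a,\vec b)$ that can serve as extensions. They can be enumerated, and their profiles computed. Whether a renamed triple is an extension at a stored tuple depends only on the profile of that tuple.

For each initial instance, one derive instruction consumes $\mathit{Start}$ and creates the encoded initial snapshot, including values that represent $\Gamma$. A case or row step is simulated through intermediate control states, which remember the profiles chosen so far.

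1. Choose a triple $(K,\vec a,\vec b)$ that satisfies $\chi$, and consume $\mathit{Case}_p$ with $p=\mathrm{pr}_K(\vec a)$. Create the new values and add the facts of $K$. Add a temporary row and a *parameter fact*, both holding $(\vec a\vec b)^+$.
2. In a row step, do the same with $R_p$ and $\xi$, using different temporary and parameter symbols. Put the consumed row back unless the step deletes it.
3. Test the negated patterns, as described below.
4. By a map, discard the parameter facts. In a row step, also discard the first temporary row.
5. Consume the remaining temporary row. Produce the new case row and the encoding of the inserted tuple, if any. Lemma 5(1) supplies their subscripts and arguments.

To test a pattern, first turn constants in its atoms into conditions. Replace each atom by a corresponding fact atom whose subscript satisfies the attached condition, and fill any extra positions with distinct new variables. Add the parameter atoms to bind the free variables, and close the formula existentially. The choices of subscripts give finitely many Boolean conjunctive queries whose disjunction expresses the pattern. Test their negations in sequence.

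A conditional update of $R$ is one map on the symbols $R_p$ and $\widehat R_p$. By Lemma 5(1), the profile $p$ determines the branch, the new subscript and the selected positions.

These instructions preserve the encoding. Stored profiles remain correct by Lemma 6. The facts $\widehat R_p$ remain exactly the tuples of $R$, because no step deletes an individual monitored tuple. Conversely, the choices in steps 1 and 2 cover all extensions that satisfy the plain parts of the guard.

Completed instruction sequences therefore correspond exactly, up to renaming, to steps of lazy runs. Theorem 2 follows from Lemmas 4 and 7 and Theorem 1. ∎

## C Proofs of Theorems 3 and 4

We reduce from the halting problem for two-counter machines started with zero counters [21].

A *comparison gadget* for an infinite primitive type consists of two sequences of transitions that write only auxiliary relations. The first half runs while a case variable $\mathbf x$ holds a value $a$. The second runs later, while $\mathbf x$ holds $b$. For $a,b$ outside a fixed finite set $Z$, the second half completes exactly when $a=b$, and it leaves the auxiliary relations empty.

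**Lemma 8.** *Adding a comparison gadget to the class of Theorem 2 makes safety undecidable, even with an empty catalog.*

*Proof.* Using case steps, the process first chooses distinct values $v_0,\dots,v_n\notin Z$, for a nondeterministic $n$. It ensures distinctness by testing $\neg\mathit{Seen}(v)$ and then inserting $\mathit{Seen}(v)$. It inserts $\mathit{Top}_1(v_0)$, $\mathit{Top}_2(v_0)$ and all tuples $\mathit{Next}(v_k,v_{k+1})$.

Counter $i$ has value $k$ when the only tuple of $\mathit{Top}_i$ is $v_k$. Its zero test is the row step with guard $\mathit{Top}_i(y)\wedge\neg\exists z\,\mathit{Next}(z,y)$. An increment proceeds as follows.

1. Delete the tuple of $\mathit{Top}_i$, and load it into both case variables $\mathbf x,\mathbf y$.
2. Run the first half of the gadget.
3. Load any tuple of $\mathit{Next}$ into $(\mathbf x,\mathbf y)$, and insert $\mathit{Top}_i(\mathbf y)$.
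4. Run the second half of the gadget.

This completes exactly when the chosen tuple starts at the old position of the counter. A decrement exchanges the two columns of $\mathit{Next}$.

Outside the gadget all steps are local, and only the unmonitored relations $\mathit{Top}_i$ undergo deletion. The halting state is reachable for some $n$ exactly when the machine halts. ∎

*Proof of Theorem 3.* Write $\gamma=\neg Q$. Faithful functions are now taken relative to $\Gamma_\gamma$.

*Unstable sentences.* There are a set $E$ of facts and a merge of $v$ into $u$ such that $\gamma$ fails in $E$ and holds after the merge. Let $Z$ consist of $\Gamma_\gamma$ and the values of $E$. Use the values of $E$ other than $u,v$ as constants.

The first half of the gadget inserts the facts of $E$ that do not contain $v$, with $\mathbf x$ in place of $u$. The second half inserts the other facts, with $\mathbf x$ in place of $v$. None of these contains $u$. It then tests $\gamma$ and empties the relations of $\gamma$ by bulk steps.

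If $a\ne b$, the inserted facts are a renaming of $E$, and the test fails. If $a=b$, they are a renaming of the merged set, and the test succeeds. Lemma 8 applies.

*Stable sentences.* Here $Q$ is preserved by merges. It is therefore preserved by faithful functions that are onto on facts. Indeed, such a function factors into merges, which identify values with the same image one pair at a time, followed by a renaming.

Call a fact *ground* if all its entries lie in $\Gamma_\gamma$. There are finitely many ground facts. Let $m$ bound the number of positive atoms in a disjunct of $Q$. For a model $E_0$ of $Q$ with at most $m$ non-ground facts, let $\delta_{E_0}$ state that

- $E_0$ maps faithfully into the current set of facts, and
- every ground fact absent from $E_0$ is absent.

The first part is a pattern, as in Lemma 5(2). There are finitely many such sentences up to renaming. We claim that $Q$ is equivalent to their disjunction.

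If $E\models Q$, keep its ground facts and the facts used by the positive atoms of one match. This gives a model $E_0$ of $Q$ with $E\models\delta_{E_0}$.

Conversely, let $E\models\delta_{E_0}$. For every non-ground fact of $E$, add to $E_0$ a separate copy in which the values outside $\Gamma_\gamma$ are renamed to new values. Each added fact contains a new value, so the existing match of $Q$ survives, including its negative literals. The faithful function from $E_0$ extends to a faithful function from the enlarged set onto $E$. Hence $E\models Q$.

Thus $\gamma$ is a disjunction of conjunctions of negated patterns and ground atoms. Case steps test the negated patterns. To test the ground atoms, save the case tuple in a new unmonitored relation, check each atom by a row step, and restore the case tuple by deleting it from that relation. All these steps are allowed by Theorem 2.

*Deciding stability.* Suppose $Q$ holds in $E$ and fails after merging $v$ into $u$. Keep only the facts whose entries all lie among $\Gamma_\gamma$, $u$, $v$ and the values of one match of $Q$. That match survives. Merging the smaller set gives an induced substructure of the merged $E$, so $Q$ still fails there.

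A counterexample to stability therefore needs at most $k+2$ values outside $\Gamma_\gamma$, where $k$ is the number of variables of $Q$. All such candidates can be enumerated. ∎

*Proof of Theorem 4.* (1) Represent each counter by the number of tuples in a unary relation $R_i$. Insertion increments it, deletion decrements it, and $\neg\exists x\,R_i(x)$ tests for zero.

(2) Let $0$ be a constant of an infinite primitive type. The process builds distinct values $v_0=0,v_1,\dots,v_n$ such that
$$\mathit{Node}=\{v_0,\dots,v_n\},\qquad \mathit{NotLast}=\{v_0,\dots,v_{n-1}\},$$
$$\mathit{NoEdge}=\{(v_i,v_j): j\ne i+1\}.$$
The guard $\mathit{Node}(y)\wedge\neg\mathit{NoEdge}(\mathbf p,y)$, with effect $\mathbf p:=y$, then moves a pointer $\mathbf p$ to its successor and blocks at $v_n$. Exchanging the arguments of $\mathit{NoEdge}$ moves it to its predecessor. These steps leave the other case variables unchanged.

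Start by inserting $\mathit{Node}(0)$ and $\mathit{NoEdge}(0,0)$. To append a value, choose $\mathbf z$ with $\neg\mathit{Node}(\mathbf z)$, insert $\mathit{NoEdge}(\mathbf z,\mathbf z)$, and set $\mathbf p:=0$. Then repeatedly insert $\mathit{NoEdge}(\mathbf z,\mathbf p)$ and take one of two branches.

- Insert $\mathit{NoEdge}(\mathbf p,\mathbf z)$ and move $\mathbf p$ to its successor.
- Test $\neg\mathit{NotLast}(\mathbf p)$, insert $\mathit{NotLast}(\mathbf p)$ and $\mathit{Node}(\mathbf z)$, and finish.

The first branch completes only before $v_n$, and the second only at $v_n$. Every completed round therefore restores the invariant, with $v_{n+1}=\mathbf z$.

After any number of rounds, two pointers starting at $0$ simulate the counters. Comparison with $0$ is the zero test.

(3) In the process of Lemma 8, let the first half of the gadget insert $\mathit{Mark}(\mathbf x)$. The second half tests
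$$\neg\exists z\,\big(\mathit{Mark}(z)\wedge\mathit{Next}^+(z,\mathbf x)\big)\ \wedge\ \neg\exists z\,\big(\mathit{Mark}(z)\wedge\mathit{Next}^+(\mathbf x,z)\big),$$
where $\mathit{Next}^+$ is the transitive closure of $\mathit{Next}$, and then empties $\mathit{Mark}$. For values on the path $v_0,\dots,v_n$, the test succeeds exactly when they are equal. These are the only values compared in that reduction. ∎
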